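# On Scale-Invariant Linearization Methods for the Strongly Monotone Variational Inequality Problem with a Characterization of Newton's Method

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Nous étudions les méthodes de linéarisation dont la matrice, définie positive, dépend continûment d'un nombre fini de dérivées du coût et reste contrôlée par le jacobien. En dimension au moins quatre, la méthode de Newton est, à un facteur scalaire près, la seule de ces méthodes qui soit indépendante de l'échelle et de la numérotation des variables et qui converge globalement, à petits pas, pour toute inégalité variationnelle lisse et fortement monotone sur un convexe compact.

## ABSTRACT

We study linearization methods whose positive definite matrix depends continuously on finitely many derivatives of the cost mapping and is controlled by its Jacobian. Suppose that the dimension is at least four and that the method does not depend on the scaling or the numbering of the variables. We prove that it converges globally with small steps, for all smooth strongly monotone variational inequalities on compact convex sets, if and only if it is Newton's method up to a scalar factor. Every other such method fails on a simplex with three extreme points, where its direction is a descent direction for no continuous merit function. Without invariance under renumbering, the matrix of a convergent method still differs from a multiple of the Jacobian by rank at most three. For unconstrained equations and smooth scale-invariant functions of the Jacobian, we characterize global convergence of the continuous-time method by a triangularity condition.

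**Key words:** Variational inequalities, Newton's method, Linearized Jacobi method, Descent method, Simplicial decomposition, Scale invariance.

## 1 Introduction

Given a compact convex set $\Omega\subset R^n$ and a smooth strongly monotone mapping $s$, we seek the point $v^*\in\Omega$ satisfying

$$s(v^*)^T(u-v^*)\ge0,\quad\forall u\in\Omega. \tag{1}$$

A linearization method chooses, at the current point $v$, a positive definite matrix $B$ and a parameter $\alpha>0$. It computes the point $H_\alpha(v)\in\Omega$ such that

$$\Big[s(v)+\frac1\alpha B\,(H_\alpha(v)-v)\Big]^T(u-H_\alpha(v))\ge0,\quad\forall u\in\Omega, \tag{2}$$

and moves to $v+t(H_\alpha(v)-v)$, with $t=1$ or with a line search.

Three classes of such methods are in common use. In the projection method $B$ is constant and symmetric. It converges for small $\alpha$ (Dafermos, 1980, Bertsekas and Gafni, 1982), but the user must supply a scaling of the variables. Newton's method takes $B=\nabla s(v)$. It needs no scaling and yields descent directions for gap functions (Marcotte and Dussault, 1987, Taji et al., 1993), but its subproblems are asymmetric and coupled. The third class tries to combine automatic scaling with simple subproblems. It contains the linearized Jacobi and symmetrized Newton methods, whose classical convergence theorems require more than strong monotonicity (Pang and Chan, 1982, Dafermos, 1983, Wu et al., 1993).

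Wu (1992) compared the three classes on the restricted problems of simplicial decomposition, and recommended the linearized Jacobi direction with a line search. That report also observed that a small $\alpha$, which suffices for the projection method, may not suffice for the Jacobi method, and left this behaviour for later study. We ask the general question behind the observation: can any self-scaling method other than Newton's be made globally convergent by shortening its steps?

We consider matrices computed from derivatives of $s$ at the current point, under the regularity assumption B1 of Section 2. The results are the following.

- For $n\ge4$, Newton's method is the only such method that is invariant under scaling and renumbering of the variables and converges on all problems for small $\alpha$. Derivatives of higher order do not help.
- Each of the other invariant methods fails on a triangle. For small $\alpha$, a closed curve around the solution cannot be crossed from outside, whatever line search is used.
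- Under scale invariance alone, a convergent method is Newton's method up to a correction of rank at most three.
- For equations, a smooth scale-invariant function $B$ of the Jacobian gives a globally convergent flow if and only if $\nabla s\,B^{-1}$ is always triangular in one fixed ordering of the variables.

The closest earlier result in spirit is that of Saari and Simon (1978), who showed that a price mechanism effective for all economies needs essentially the whole Jacobian. Their mappings are not monotone. For strongly monotone mappings there is no such informational obstruction, since the projection method uses no derivatives at all.

Invariance is a classical principle in the analysis of Newton's method (Deuflhard and Heindl, 1979). For metrics that depend on the point but not on $s$, Alvarez et al. (2004) characterize Hessian metrics by the existence of certain Lyapunov functions, and Mertikopoulos and Sandholm (2018) prove convergence of the corresponding dynamics in strictly monotone games. Hofbauer and Sandholm (2009) give a particular dynamic that cycles in a monotone game. We know of no earlier characterization of Newton's method by global convergence on monotone problems.

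Section 2 states the results. Section 3 constructs closed trajectories that lie on the graph of a strongly monotone mapping. Section 4 applies the construction to triangles, and Section 5 to equations and the classical methods. Section 6 concludes.

## 2 Preliminaries and results

Let $\mathcal P_n$ be the set of real $n\times n$ matrices $A$, not necessarily symmetric, with $z^TAz>0$ for all $z\ne0$. The Jacobian $\nabla s$ has entries $\partial s_i/\partial v_j$. We call $s:R^n\to R^n$ *admissible* if it is $C^\infty$, its Jacobian is bounded, and $z^T\nabla s(v)z\ge\mu\|z\|^2$ for some $\mu>0$ and all $v,z$.

Fix $k\ge1$. The *jet* of $s$ at $v$ is
$$js(v)=(\nabla s(v),\dots,\nabla^ks(v)).$$
It does not include $v$ or $s(v)$. We write $A(\sigma)$ for the first component of a jet $\sigma$ and consider only jets with $A(\sigma)\in\mathcal P_n$. They form a convex set. A *rule* assigns a matrix $B(\sigma)$ to each jet, and (2) is used with $B=B(js(v))$.

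The substitution $v=Tw$ turns $s$ into $w\mapsto T^Ts(Tw)$. Let $T^*\sigma$ be the transformed jet. The method is unaffected by the substitution if

$$B(T^*\sigma)=T^TB(\sigma)T. \tag{3}$$

We use the following assumptions.

**B1)** $B$ is continuous with values in $\mathcal P_n$, and $B(\sigma)$ stays in a compact subset of $\mathcal P_n$ whenever $A(\sigma)$ does. For $k=1$ the second condition follows from the first.

**B2)** (Scale invariance.) Equation (3) holds for every nonsingular diagonal $T$.

**B3)** (Invariance under renumbering.) Equation (3) holds for every permutation matrix $T$.

Sign changes fix the jet $\iota=(I,0,\dots,0)$. Hence B2 forces $B(\iota)$ to be diagonal, and we write $B(\iota)=\Lambda^{-1}$ with $\Lambda=\mathrm{diag}(\lambda_i)$.

A vector $d$ is a *descent direction* of $f$ at $v$ if $f(v+td)<f(v)$ for all small $t>0$.

**Theorem 2.1** *Let $n\ge4$ and assume B1, B2 and B3. The following statements are equivalent.*

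(a) *For every admissible $s$ and every nonempty compact convex $\Omega$, there is $\bar\alpha>0$ such that $v^{l+1}=H_\alpha(v^l)$ converges to $v^*$ for all $\alpha\in(0,\bar\alpha]$ and all $v^0\in\Omega$.*

(b) *There is $\alpha>0$ such that, for every admissible $s$ and every triangle $\Omega$, some continuous function on $\Omega$ has $H_\alpha(v)-v$ as a descent direction at every $v\neq v^*$.*

(c) *$B(\sigma)=\gamma(\sigma)A(\sigma)$ for a positive scalar function $\gamma$.*

The failure has a stronger form, which does not need B3. Call a pair $\{i,j\}$ of distinct indices *deviant* if, for some $\sigma$, the corresponding $2\times2$ principal submatrices of $B(\sigma)$ and $A(\sigma)$ are not proportional.

**Theorem 2.2** *Assume B1 and B2, and let $n\ge4$.*

(i) *Suppose that there are two disjoint deviant pairs, and let $\alpha_0>0$. Then there exist an admissible $s$, a triangle $\Omega$, a compact set $K\subset\Omega\setminus\{v^*\}$ with nonempty relative interior, and $h>0$ such that*
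$$v+t(H_\alpha(v)-v)\in K$$
*whenever $v\in K$, $0<\alpha\le\alpha_0$, $0\le t\le1$ and $t\alpha\le h$.*

(ii) *Otherwise, for each $\sigma$ there is $\gamma>0$ with $\mathrm{rank}(B(\sigma)-\gamma A(\sigma))\le3$.*

For equations, positive definiteness of $B$ can be dropped and the classification is complete without B3.

**Theorem 2.3** *Let $n\ge2$ and $k=1$. Let $B$ be a smooth rule with nonsingular values that satisfies B2 and has $\Lambda$ positive. Put $d(v)=-B(\nabla s(v))^{-1}s(v)$. The following statements are equivalent.*

(a) *For every admissible $s$, every trajectory of $\dot v=d(v)$ converges to the zero of $s$.*

(b) *For every admissible $s$ there is $f\in C^1(R^n)$ with $\nabla f(v)^Td(v)<0$ whenever $s(v)\ne0$.*

(c) *After one fixed renumbering of the variables, $AB(A)^{-1}$ is lower triangular for all $A\in\mathcal P_n$.*

*If they fail, some admissible $s$ has a nonconstant periodic trajectory.*

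## 3 Construction of a monotone cycle

We first design a trajectory, together with the Jacobian along it, and afterwards find a mapping that realizes these data. Bolte and Pauwels (2022) use interpolation in a similar way for counterexamples in convex optimization.

A *mode* is a pair $(A,B)$ with $A\in\mathcal P_m$ and $B$ nonsingular. We put $M=AB^{-1}$. Scaling a mode by a nonsingular diagonal $T$ gives $(TAT,TBT)$ and replaces $M$ by $TMT^{-1}$. Along a continuous path of modes, with time variable $\tau$, consider

$$\dot x=-B^{-1}y,\qquad \dot y=A\dot x=-My. \tag{4}$$

A *monotone cycle with half period $p$* consists of a $p$-periodic path of modes and a solution of (4) that is antiperiodic, $(x,y)(\tau+p)=-(x,y)(\tau)$, and satisfies

$$(x(\tau)-x(\tau'))^T(y(\tau)-y(\tau'))>0\qquad\text{for }\tau\not\equiv\tau'\pmod{2p}. \tag{5}$$

We shall use two elementary facts. First, a continuous antiperiodic function has exactly one antiperiodic primitive. Second, a nonzero solution of (4) has $\dot x^T\dot y>0$. Thus (5) is automatic for nearby times, and (5) persists under $C^1$-small periodic perturbations of $(x,y)$.

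**Proposition 3.1 (Interpolation)** *Let $v(\tau),z(\tau)\in R^n$ and $A(\tau)\in\mathcal P_n$ be smooth with a common period. Suppose that $\dot v\ne0$, $\dot z=A\dot v$, and $(v(\tau)-v(\tau'))^T(z(\tau)-z(\tau'))>0$ for times that are distinct modulo the period. Then some admissible $s$ satisfies $s(v(\tau))=z(\tau)$ and $\nabla s(v(\tau))=A(\tau)$.*

**Proof.** The curve $v$ is embedded. Near it define
$$s_1(w)=z(\tau)+A(\tau)(w-v(\tau)),$$
where $v(\tau)$ is the point of the curve nearest to $w$. Since $\dot z=A\dot v$, we have $\nabla s_1=A(\tau)$ on the curve.

On a sufficiently thin closed tube $N$ around the curve, $s_1$ is Lipschitz and strongly monotone. For nearby points this follows by integrating the Jacobian along their segment, which lies in a fixed larger tube. For the remaining pairs it follows from the hypothesis and compactness.

Hence $\mathrm{id}-c\,s_1$ is a strict contraction on $N$ for small $c>0$. By the theorem of Kirszbraun (1934), a Lipschitz mapping from a subset of $R^n$ into $R^n$ extends to $R^n$ with the same constant. Extending the contraction gives a Lipschitz, strongly monotone $s_2$ on $R^n$ that equals $s_1$ on $N$.

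Let $s_2^\epsilon$ be a mollification of $s_2$ at scale $\epsilon$. It has the same Lipschitz and monotonicity constants. Choose a smooth cutoff $\chi$ with values in $[0,1]$, supported in the interior of $N$ and equal to one near the curve, and put
$$s=\chi s_2+(1-\chi)s_2^\epsilon .$$
Its Jacobian is a convex combination of the two Jacobians, plus $(s_2-s_2^\epsilon)\nabla\chi^T=O(\epsilon)$. Thus $s$ is admissible for small $\epsilon$. □

The next proposition lets a trajectory visit a distant mode without losing monotonicity. It varies the mode slowly on a logarithmic time scale, as in proofs of Gromov's local flexibility lemma (see Bär and Hanke, 2022).

**Proposition 3.2 (Switching)** *Let $a,b:[0,1]\to R^m$ and $f:[0,1]\to R$ be continuous, with $a^Tb\ge2\kappa>0$, $f(0)=0$ and $f(1)\ne0$. For every $\epsilon>0$ there is a smooth $\theta:R\to[0,1]$, vanishing outside $[-1,1]$, such that:*

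P1) *on every bounded interval, the averages $\bar a,\bar b$ of $a\circ\theta$ and $b\circ\theta$ satisfy $\bar a^T\bar b\ge\kappa$;*

P2) *$I_\theta:=\int_R f\circ\theta\neq0$, and $I_\theta^{-1}\int_{-\infty}^u f\circ\theta\ge-\epsilon$ for all $u$.*

**Proof.** For a large integer $N$, let $J\ge1$ be the first index with $f(J/N)\ne0$. Put
$$Z_0=\{|u|>N^{-1}\},\qquad Z_j=\{N^{-j-1}<|u|\le N^{-j}\}\ \ (0<j<J),\qquad Z_J=\{|u|\le N^{-J}\}.$$
Let $\theta_0=j/N$ on $Z_j$. Then $f\circ\theta_0$ is a nonzero constant on $Z_J$ and vanishes elsewhere. Smooth the jumps of $\theta_0$ on very short intervals, keeping $|\theta-\theta_0|\le1/N$. This gives P2.

Given an interval, let $j$ be the least index for which it meets $Z_j$. If it also meets a set of index at least $j+2$, its length is at least $N^{-j-1}-N^{-j-2}$. These sets therefore occupy at most the fraction $2/(N-1)$ of it. On the remainder, $|\theta-j/N|\le2/N$. So $(\bar a,\bar b)-(a,b)(j/N)$ tends to zero as $N\to\infty$, uniformly over intervals. This gives P1. □

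Fix a positive diagonal $m\times m$ matrix $\Lambda$. The *diagonal modes* are $(\Delta,\Lambda^{-1}\Delta)$ with $\Delta$ positive diagonal. All of them have $M=\Lambda$.

Our cycle follows edges of a cube. On each edge the mode is diagonal and every component of $y$ decays. At each corner, an off-diagonal entry of $M$, amplified by scaling, reverses one component of $y$ and restores its size.

**Proposition 3.3 (Cycle)** *Let $2\le p\le m$ and $L=\mathrm{span}(e_1,\dots,e_p)$. For each $i\le p$, let $\Gamma_i(\theta)=(A_i(\theta),B_i(\theta))$, $0\le\theta\le1$, be a continuous path of modes such that*

- *$\Gamma_i(0)=(I,\Lambda^{-1})$, and $M_i(\theta)L\subset L$ for all $\theta$;*
- *$M_i(1)_{ij}\ne0$ for some $j\le p$ with $j\ne i$.*

*Then there is a monotone cycle whose half period $p$ consists alternately of $p$ legs and $p$ corners. On the legs the modes are diagonal and $y_1,\dots,y_p$ are nonzero. On corner $i$ the mode is $\Gamma_i(\theta)$ scaled by one fixed diagonal matrix, where $\theta$ is a smooth function of time vanishing near the ends of the corner. Between the two legs adjacent to corner $i$, exactly the component $y_i$ changes sign. The cycle is smooth if the paths $\Gamma_i$ are smooth.*

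**Proof.** *Step 1: the limiting residual.* For $i\le p$ put
$$\bar y_i(\tau)=-e^{-\lambda_i(\tau-i+1)},\qquad i-p<\tau<i,$$
and extend antiperiodically. The other components of $\bar y$ are zero. At time $i$ the component $\bar y_i$ jumps from $-e^{-\lambda_i}$ to a positive value. Denote the size of the jump by $q_i$, and let $\eta^i$ be $\bar y(i)$ with its $i$th component replaced by zero.

We have $\eta^i_j\neq0$ for all $j\le p$, $j\ne i$. After scaling $\Gamma_i$ by a suitable positive diagonal matrix, we may therefore assume $(M_i(1)\eta^i)_i\ne0$. The path still starts at a diagonal mode. Apply Proposition 3.2 with
$$a=B_i^{-1}\eta^i,\qquad b=A_ia=M_i\eta^i,\qquad f=b_i,$$
and denote the resulting function and integral by $\theta_i$ and $I_i$. One constant $\kappa$ serves for all $i$ and all $\epsilon$.

Four small positive numbers will be chosen, in the order $\omega,\epsilon,\delta,\rho$. Leg $i$ and corner $i$ are the intervals
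$$G_i=(i-1+\omega,\ i-\omega),\qquad C_i=[i-\omega,\ i+\omega].$$
Let $T_i$ be the identity matrix with its $i$th diagonal entry replaced by $c_i/\delta$, where $c_i\ne0$. On $C_i$ use the mode $\Gamma_i(\theta_i((\tau-i)/\delta))$ scaled by $T_i$. On the legs interpolate smoothly through diagonal modes, so as to obtain a $p$-periodic path.

*Step 2: closing the residual.* Solve $\dot y=-My$ with $y(1/2)=\bar y(1/2)$. The solution stays in $L$. Outside the intervals $|\tau-i|\le\delta$ it satisfies $\dot y=-\Lambda y$. On such an interval, in the variable $u=(\tau-i)/\delta$,
$$\frac{dy}{du}=-\delta\,T_iM_i(\theta_i(u))T_i^{-1}y .$$
The coefficients extend smoothly in $(c_i,\delta)$ to $\delta=0$, where the system becomes

$$\frac{dy_i}{du}=-c_i\sum_{j\ne i}M_i(\theta_i(u))_{ij}\,y_j,\qquad \frac{dy_j}{du}=0\quad(j\ne i). \tag{6}$$

Put $F(c,\delta)=y(p+1/2)+y(1/2)\in L$. For $\delta=0$ and $c_i^0=-q_i/I_i$, system (6) reproduces the jumps of $\bar y$, so $F(c^0,0)=0$. Moreover $F_i(c,0)$ depends only on $c_1,\dots,c_i$, and
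$$\frac{\partial F_i}{\partial c_i}(c^0,0)=-I_i\,e^{-\lambda_i(p+1/2-i)}\neq0 .$$
By the implicit function theorem, for small $\delta>0$ there is $c(\delta)$, tending to $c^0$, for which $y$ is antiperiodic. As $\delta\to0$, the difference $y_j-\bar y_j$ tends to zero uniformly outside the $\delta$-neighbourhoods of the jumps of $\bar y_j$. Let $\xi$ be the antiperiodic primitive of $-B^{-1}y$.

*Step 3: monotonicity within a corner.* On $C_i$ the pair $(T_i\xi,T_i^{-1}y)$ solves (4) for the modes of $\Gamma_i$ without the factor $T_i$. These modes lie in a fixed compact set, and $T_i^{-1}y(i)\to\eta^i$ as $\delta\to0$. Hence $T_i^{-1}y=\eta^i+O(\omega)+o(1)$ on $C_i$, where the constant in $O(\omega)$ does not depend on $\epsilon$. Integrating (4) and using P1, we obtain for $\tau,\tau'\in C_i$

$$(\xi(\tau)-\xi(\tau'))^T(y(\tau)-y(\tau'))\ge\big(\kappa-O(\omega)-o(1)\big)(\tau-\tau')^2. \tag{7}$$

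Fix $\omega<1/2$ so small that the coefficient is positive for small $\delta$, and that $\lambda_j\omega<\lambda_i(1-\omega)$ for all $i,j$.

*Step 4: motion along the cube.* Choose $\epsilon$ so that $e^{-\lambda_i}+\epsilon q_i<e^{-\lambda_i(1-\omega)}$ for all $i\le p$. For small $\delta$, the component $y_i$ is negative and strictly increasing on $G_i$, and

$$\begin{aligned}y_i&\le y_i(i-1+\omega)&&\text{on }(i-p+\omega,\ i-1+\omega],\\ y_i&\ge y_i(i-\omega)&&\text{on }[i-\omega,\ i+p-1+\omega].\end{aligned} \tag{8}$$

For the first line, $y_i\le-1+o(1)$ up to time $i-1+\delta$, after which $y_i$ increases to $-e^{-\lambda_i\omega}+o(1)$. For the second line, $y_i$ increases until time $i-\delta$ and is positive after time $i+\delta$. In between, (6) and P2 give $y_i\ge-e^{-\lambda_i}-\epsilon q_i-o(1)$, which suffices by the choice of $\epsilon$.

Let $X$ be a smooth antiperiodic curve in $L$ such that $X_i$ increases strictly from $-1/2$ to $1/2$ on $G_i$ and is constant between $G_i$ and $G_i+p$. It describes a simple closed path along edges of a cube and rests during the corners. Put
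$$Q_i=(X_i(\tau)-X_i(\tau'))(y_i(\tau)-y_i(\tau')),\qquad Q=\sum_{i\le p}Q_i .$$
We claim that $Q>0$ whenever $X(\tau)\ne X(\tau')$.

Write $U_i=G_i\cup C_i$ and take times modulo $2p$. If neither time lies in $U_i+p$, then (8) shows that $Q_i>0$ unless $X_i(\tau)=X_i(\tau')$. By antiperiodicity, the same is true if neither time lies in $U_i$. It remains to treat the case $\tau\in U_i$, $\tau'=\tau''+p$ with $\tau''\in U_i$.

In this case
$$Q_i=(X_i(\tau)+X_i(\tau''))(y_i(\tau)+y_i(\tau''))\ge-y_i^-(\tau)-y_i^-(\tau''),$$
where $y_i^-=\max(-y_i,0)$. Indeed, either both times lie in $G_i$, where $y_i<0$, or the first factor lies in $[0,1]$. For $j\neq i$, $j\le p$, the component $X_j=\pm1/2$ is constant on $U_i$ and has the sign of $y_j$. Hence $Q_j=|y_j(\tau)|+|y_j(\tau'')|$.

Let $j$ be the cyclic successor of $i$. On $U_i$ we have $|y_j(\tau)|=e^{-\lambda_j(\tau-i)}+o(1)$. On $G_i$ this gives $|y_j|>1>y_i^-$. On $C_i$, (8) and the choice of $\omega$ give
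$$|y_j|\ge e^{-\lambda_j\omega}-o(1)>e^{-\lambda_i(1-\omega)}+o(1)\ge y_i^- .$$
Thus $Q\ge Q_i+Q_j>0$ for small $\delta$, which proves the claim. We now fix $\delta$.

*Step 5: superposition.* Put $x=X+\rho\xi$. The function $Q$ is nonnegative, and vanishes only when the two times coincide or lie in the same corner. By (7) and $\dot\xi^T\dot y>0$, the left side of (7) is positive for all pairs of distinct times in an open neighbourhood of this zero set. Outside that neighbourhood $Q$ has a positive lower bound. Hence (5) holds for small $\rho$.

Finally we adjust the modes so that $(x,y)$ solves (4). On the corners, divide both matrices by $\rho$, which is a further scaling. On $G_i$, replace $\Delta^{-1}$ by
$$\rho\Delta^{-1}-\frac{\dot X_i}{\lambda_iy_i}\,e_ie_i^T .$$
This matrix is positive diagonal, and the modified path is as smooth as the original one. Neither change affects $M$, so $y$ is unchanged, and now $\dot x=-B^{-1}y$. □

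## 4 The restricted variational inequality problem

For an $n\times2$ matrix $E$ of rank two and a jet $\sigma$, define the planar mode
$$[E,\sigma]=(E^TA(\sigma)E,\ E^TB(\sigma)E).$$
These are the matrices that arise when (1) and (2) are restricted to the plane $v=Ex$, as in simplicial decomposition with three extreme points. By B2, $[WE,\sigma]=[E,W^*\sigma]$ for every nonsingular diagonal $W$.

**Proof of Theorem 2.2.** For (i), number the variables so that $\{1,3\}$ and $\{2,4\}$ are deviant.

*Step 1: a cycle in one plane.* Let $F_0$ have first two rows $(1,0)$ and $(0,1)$. Let $F_1$ have first row $(1,0)$ and third row $(g,g)$, where $g>0$. All other rows of both matrices are zero.

Define $\Gamma_1$ as follows. Start at $[F_0,\iota]$ and move the matrix linearly to $F_1$; its rank remains two. Then move the jet linearly to one at which $\{1,3\}$ deviates. At the end of this path,
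$$M=P^TM_0P^{-T},\qquad P=\begin{pmatrix}1&0\\ g&g\end{pmatrix},$$
where $M_0$, formed from the two principal submatrices, is not scalar. We have $M_{12}=0$ only if $P^{-T}e_2=(-1,1/g)^T$ is an eigenvector of $M_0$. Choose $g$ so that it is not. Define $\Gamma_2$ in the same way, with second row $(0,1)$ and fourth row $(g',g')$.

Proposition 3.3, with $m=p=2$ and $\mathrm{diag}(\lambda_1,\lambda_2)$, gives a monotone cycle $(x,y)$. Let $\mathrm{diag}(a_1,a_2)$ and $\mathrm{diag}(b_1,b_2)$ be the scalings at its two corners. Let $E$ have the rows
$$(1,0),\quad(0,1),\quad(a_1,a_2),\quad(b_1,b_2),$$
followed by zero rows. The whole path of modes then has the form $[W(\tau)E,\sigma_0(\tau)]$, where $W\ge0$ is diagonal and $W,\sigma_0$ are continuous and 2-periodic. Here the signs of the $a_i$ and $b_i$ in the first two rows are absorbed into the jet by B2. This preserves continuity, because the jet equals $\iota$ at the ends of each corner.

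Replace $W$ by $W+\nu I$ with small $\nu>0$, and approximate $(W+\nu I)^*\sigma_0$ by a smooth path. This shows that our path of modes is a uniform limit of paths $[E,\sigma(\tau)]$, where $\sigma$ is a smooth 2-periodic path of jets.

*Step 2: turning the direction outward.* On the legs, $\det(y,\dot y)=(\lambda_1-\lambda_2)y_1y_2$. This is either zero or of opposite signs on consecutive legs. So at some time $\tau_1$ the nonzero vector $\dot y$ is parallel to $y$. Since the direction of $y$ is not constant, at some other time $\tau_2$ it is not parallel. Choose $\tau_0$ so that, modulo 2, both times lie in $(\tau_0,\tau_0+2)$.

Multiply $M$ by $1+\zeta$, where $\zeta=\zeta_1\phi_1+\zeta_2\phi_2$ and $\phi_i$ is a narrow, smooth, 2-periodic bump of mass one at $\tau_i$. Keep $y(\tau_0)$ fixed, and let $\Phi$ be the transition matrix of $\dot y=-My$. The derivative of $y(\tau_0+2)$ with respect to $\zeta_i$ at zero is close to $\Phi(\tau_0+2,\tau_i)\dot y(\tau_i)$. The first of these two vectors is a nonzero multiple of $y(\tau_0+2)$, and the second is not a multiple of it. They are therefore independent.

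By the implicit function theorem, for every continuous 2-periodic pair $(\tilde A,\tilde G)$ uniformly close to $(A,B^{-1})$, there is a small $\zeta$ for which
$$\dot{\tilde x}=-(1+\zeta)\tilde G\tilde y,\qquad \dot{\tilde y}=\tilde A\dot{\tilde x}$$
has an antiperiodic solution $C^1$-close to $(x,y)$. This solution satisfies (5). It also satisfies $\tilde y^T\dot{\tilde x}<0$, because $y^TB^{-1}y>0$.

Take $(\tilde A,\tilde B)=[E,\sigma(\tau)]$ from Step 1, and let $R_\varphi$ be the rotation through a small angle $\varphi\neq0$. Let $\tilde G$ be a smooth approximation of $R_\varphi\tilde B^{-1}$, with error much smaller than $|\varphi|$. For the proper sign of $\varphi$, the vector $-\tilde B^{-1}\tilde y$ points strictly to the exterior of the Jordan curve $\tilde x$ at all of its points. From now on we write $(x,y)$ for $(\tilde x,\tilde y)$.

Put $v=Ex$, and let $z$ be the antiperiodic primitive of $A(\sigma(\tau))\dot v$. Then $E^Tz=y$, so Proposition 3.1 applies. We obtain an admissible $s^0$ with
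$$E^Ts^0(v(\tau))=y(\tau),\qquad\nabla s^0(v(\tau))=A(\sigma(\tau)).$$

*Step 3: the higher derivatives.* For an admissible $s$, consider the continuous planar field
$$d_s(x)=-\big(E^TB(js(Ex))E\big)^{-1}E^Ts(Ex).$$
If $k=1$, the field $d_{s^0}$ already points outward along the curve. In general we prescribe the higher derivatives on most of the curve, and bend the curve inward on the rest.

Let $w(\tau)$ be the unit vector orthogonal to $y(\tau)$ that points to the exterior. Since $y^T\dot x<0$, the mapping $(\tau,r)\mapsto x(\tau)+rw(\tau)$ gives coordinates near the curve. Complete them by linear coordinates $r'$ transversal to the plane. On the curve, the $\tau$-component of a planar vector $d$ is $y^Td/y^T\dot x$.

By B1 and Step 2, there are constants $C,c>0$ with the following properties, for all $s$ sufficiently $C^1$-close to $s^0$ and all points of the plane sufficiently close to the curve.

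- The field $d_s$ has positive $\tau$-component, and its slope $dr/d\tau$ exceeds $-C$.
- If in addition the jet of $s$ at the point is sufficiently close to $\sigma(\tau)$, the slope exceeds $c$.

Choose a small $\beta>0$ and a smooth 1-periodic function $\psi$ such that $\psi'<c$ everywhere and $\psi'<-C$ on $[\frac12-\beta,\frac12+\beta]$. Let $\chi(\tau,r,r')$ be a compactly supported smooth cutoff, with support in $|\tau|<\frac12$, that equals one near the set
$$\{|\tau|\le\tfrac12-\beta,\ \ |r|\le\max|\psi|,\ \ r'=0\}.$$
For a large integer $N$ put $\ell=4/N$. Let $\pi_j$ be the polynomial mapping of degree at most $k$ that has value $s^0(v(j\ell))$ and jet $\sigma(j\ell)$ at $v(j\ell)$. Define
$$s=s^0+\sum_{j=0}^{N-1}\chi\Big(\frac{\tau-j\ell}{\ell},\frac r\ell,\frac{r'}\ell\Big)(\pi_j-s^0).$$
The terms have disjoint supports. On each support, $\pi_j-s^0=O(\ell^2)$ and $\nabla(\pi_j-s^0)=O(\ell)$. Hence $\|s-s^0\|_{C^1}=O(\ell)$, and $s$ is admissible for large $N$.

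Let $\Sigma$ be the smooth Jordan curve $r=\ell\psi(\tau/\ell)$. At its points with $|\tau-j\ell|\le(\frac12-\beta)\ell$ for some $j$, the jet of $s$ is $\sigma(\tau)+O(\ell)$, so the slope of $d_s$ exceeds $c>\psi'$. At its other points the slope exceeds $-C>\psi'$. Therefore $d_s$ points strictly outward everywhere on $\Sigma$.

*Step 4: the invariant set.* The field $d_s$ has index one along $\Sigma$, so it has a zero $x^*$ inside. Choose a closed collar of $\Sigma$ on which the signed distance to $\Sigma$, positive outside, has positive derivative along $d_s$. Choose a triangle that contains $x+\alpha d_s(x)$ for all $x$ in the collar and all $\alpha\in[0,\alpha_0]$. Let $\Omega$ be its image under $E$. Then $v^*=Ex^*$, and on the collar
$$H_\alpha(Ex)=E(x+\alpha d_s(x)).$$

Let $K$ be obtained from $\Omega$ by removing the open region enclosed by $E\Sigma$. Taking $u=v$ in (2) shows that $\|H_\alpha(v)-v\|\le C'\alpha$ on $\Omega$ for some constant $C'$. When $t\alpha$ is small, a point of $K$ outside the collar cannot reach $E\Sigma$ in one step, and a step from a point of the collar does not decrease the signed distance. This proves (i).

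For (ii), the edges of a graph without two disjoint edges are contained in a star or form a triangle. Suppose that all deviant pairs contain the index $i$. Then the ratios $B_{jj}/A_{jj}$, $j\ne i$, have a common value $\gamma$, and $B-\gamma A$ is supported on row $i$ and column $i$. If instead the deviant pairs form a triangle, comparison with a fourth index shows that all these ratios agree, and $B-\gamma A$ is supported on a $3\times3$ block. In both cases the rank is at most three. □

**Proof of Theorem 2.1.** Suppose that (c) fails. Then some pair is deviant, and by B3 every pair is. Theorem 2.2(i), with $t=1$ and small $\alpha$, contradicts (a). It also contradicts (b): take $\alpha_0=\alpha$ and consider a minimizer of the proposed function on $K$.

Suppose that (c) holds. We follow the gap function argument of Marcotte and Dussault (1987). Let
$$g(v)=\max_{u\in\Omega}s(v)^T(v-u),$$
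so that $g(v)\ge\mu\|v-v^*\|^2$. Fix $v$ and write
$$s=s(v),\quad A=\nabla s(v),\quad a=\alpha/\gamma(js(v)),\quad d=H_\alpha(v)-v,\quad w=-s-Ad/a .$$
By (2), $w^T(v+d-u)\ge0$ for all $u\in\Omega$. Taking $u=v$ gives
$$s^Td\le-\frac\mu a\|d\|^2,\qquad 0\le w^Td\le-s^Td\le g(v).$$
Since $s(v+td)=(1-ta)s-taw+O(t^2\|d\|^2)$, we have for $0\le t\le\min(1,1/a)$

$$g(v+td)\le(1-ta)\big(g(v)+t\,s^Td\big)+ta(1-t)\,w^Td+Ct^2\|d\|^2, \tag{9}$$

where $C$ depends only on the mapping and on $\Omega$. The right side is at most $g(v)+t\,s^Td+O(t^2)$. This proves (b), in fact for every $\alpha$.

For $t=1$ and $(1-a)\mu/a\ge C$, inequality (9) gives $g(H_\alpha(v))\le(1-a)g(v)$. The function $\gamma(js(v))$ is continuous and positive on $\Omega$, so (a) follows. □

**Remark.**

- The transversality along $\Sigma$ is strict. The failure therefore persists under $C^k$-small perturbations of $s$.
- If $B(\sigma)$ is always symmetric, every pair is deviant. Thus, for $n\ge4$, every rule that satisfies B1 and B2 and uses symmetric subproblems fails on a triangle, with or without B3.
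- There is no conflict with the algorithm of Wu (1992), which may increase its parameter without bound. For the variable metrics just described, Theorem 2.2 shows that no fixed $\alpha$ yields descent on all problems, even if the gap function of Fukushima (1992) is replaced by another merit function.

## 5 Equations and the classical methods

**Proof of Theorem 2.3.** Put $M(A)=AB(A)^{-1}$. Along a trajectory, $y=s(v)$ satisfies $\dot y=-M(\nabla s(v))y$.

Assume (c). The matrices $M(A)$ are nonsingular, $\mathcal P_n$ is connected and $M(I)=\Lambda$, so their diagonal entries are positive. For a given admissible $s$ they lie in a compact set of such matrices. We use the usual Lyapunov function for triangular systems (Liberzon, 2003). With $D=\mathrm{diag}(\epsilon,\dots,\epsilon^n)$ and small $\epsilon$, the matrices $DMD^{-1}$ are uniformly positive definite. Hence $f(v)=\|Ds(v)\|^2$ satisfies $\nabla f^Td\le-cf$ for some $c>0$. By strong monotonicity $f$ has compact level sets, and (a) and (b) follow.

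Assume that (c) fails. Draw an arc $j\to i$, for $i\neq j$, if $M(A)_{ij}\ne0$ for some $A$. Repeatedly delete a vertex that receives no arc from the remaining vertices. If all vertices were deleted, the order of deletion would give (c). So some vertices remain, which we number $1,\dots,p$. Each receives an arc from another of them, so $p\ge2$, and none sends an arc to a deleted vertex.

For each $i\le p$, join $I$ by a segment to a matrix that realizes such an arc into $i$. Let $\Gamma_i$ be the path of modes $(A,B(A))$ along this segment. Proposition 3.3 gives a smooth monotone cycle, and by B2 all of its modes have the form $(A,B(A))$. Proposition 3.1 turns it into a nonconstant periodic trajectory for an admissible $s$. This contradicts both (a) and (b). □

Table 1 applies the theorems, with $A=\nabla s(v)$. In the last row, $A=L\Delta U$ is the factorization with $L$ unit lower triangular, $\Delta$ positive diagonal and $U$ unit upper triangular.

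| Method | $B$ | Flow for equations | Small $\alpha$ on triangles, $n\ge4$ |
|---|---|---|---|
| Newton | $A$ | converges | converges |
| Linearized Jacobi | $\mathrm{Diag}\,A$ | can cycle for $n\ge2$ | can fail |
| Perturbed Newton, $0<\epsilon<1$ | $(1-\epsilon)A+\epsilon\,\mathrm{Diag}\,A$ | can cycle for $n\ge2$ | can fail |
| Symmetrized Newton | $(A+A^T)/2$ | can cycle for $n\ge2$ | can fail |
| Linearized Gauss–Seidel | lower triangular part of $A$ | converges for $n=2$, can cycle for $n\ge3$ | outside B1 |
| Symmetric factor metric | $U^T\Delta U$ | converges | can fail |

Table 1: Global behaviour of some scale-invariant methods

The entries are checked as follows.

1. For the perturbed Newton rule, and for the Jacobi rule with $\epsilon=1$, the matrix $A=I+e_ie_j^T$ with $i\ne j$ gives $M=I+\epsilon e_ie_j^T$. Every arc is present and every pair is deviant.
2. For the symmetrized Newton rule, $A=I+S$ with $S$ skew-symmetric gives $M=A$.
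3. For the Gauss–Seidel rule with $n=2$, the second row of $M$ is $(0,1)$. For $n\ge3$, the matrices $I+e_1e_2^T$ and $I+\frac12(e_2e_3^T+e_3e_1^T)$ give $M_{12}=1$ and $M_{21}=-\frac14$ respectively.
4. The last rule satisfies B2 by uniqueness of the factorization. Here $M=LU^{-T}$ is lower triangular, while $B$ is symmetric.

## 6 Conclusions

The difficulty that Wu observed for the linearized Jacobi method is shared by a whole class of methods. Under B1–B3 and in dimension at least four, every departure from a multiple of the Jacobian, however small, destroys global convergence with short steps on some strongly monotone problem with three extreme points. A method with simpler subproblems must therefore use something outside this framework, such as a fixed scaling, past iterates or long steps.

The results do not cover matrices that depend on $v$, on the value $s(v)$ or on the history of the iteration. The mappings constructed here may be very ill conditioned, and we do not claim that they belong to any particular parametric family of network costs. It remains open whether the low-rank exceptions allowed by Theorem 2.2(ii) fail on polytopes of higher dimension.
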